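# When models overfit benignly, should auditors aim?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulation-proof audit must certify a property of a model even though the platform may later deploy any other model of its class that gives the same answers to the audit queries. It has been argued that such audits cannot improve on random sampling for large models, because these models overfit benignly. We determine the best attainable guarantee for ReLU networks of any fixed depth, unbounded width and weight norm at most $R$, on high-dimensional data with covariance eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$.

Up to logarithmic factors, $s$ random queries let the platform move its parity gap by $R\min\{1,\sqrt{\sum_j\lambda_j/s}\}$, and no selection among real users does better. The best of all audits leaves $R\sqrt{\sum_{j\le s}\lambda_j/s}$. It simply projects random users on the first $s$ principal components, and neither adaptivity nor gradient access improves on it. Aiming can therefore gain an unbounded factor, and it does so only for spectra on which interpolating noise is benign. The main tool is a benign overfitting theorem for adversarially placed points, with a nearly optimal weight norm.

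## I. Introduction

A regulator who audits a platform sees its model on a limited number of inputs. The platform knows which inputs these were, and it retrains afterwards. The audit is informative only if the recorded answers also constrain the models that come later. Yan and Zhang [1] formalized this requirement as *manipulation-proof* auditing.

*Threat model.* The platform declares a hypothesis class $\mathcal H$ and serves a model $f\in\mathcal H$.

- *The auditor* knows $\mathcal H$ and the population of users. It queries $f$, possibly adaptively, on a set $S$ of at most $s$ inputs.
- *The platform* knows $S$ and the audited measure $\mu$. It may then deploy any $f'\in\mathcal H$ that agrees with $f$ on $S$.

An audit is judged by the range of values of $\mu$ that remains open to the platform.

*Problem.* Godinot, Le Merrer, Trédan, Penzo and Taïani [2] asked whether choosing queries carefully is of any use against large models. They proved that it is not when $\mathcal H$ contains every function. They argued that the same holds for classes that overfit benignly, and hence for production models. Experimentally, they found that manipulability grows with Rademacher complexity.

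The claim about benign overfitting has remained open, for two reasons. First, their definition requires the class to fit *every* audit set, whereas benign overfitting is known for *random* points, and an auditor need not query random points. Second, the lower bound in their Corollary 1 is nonpositive when both groups are sampled at the same rate. Nor does [1] settle the matter: its general bounds involve $\log|\mathcal H|$ and a game value that is hard to compute.

*Contributions.* We answer the question, up to logarithmic factors, for ReLU networks whose width is free and whose weight norm is bounded. This is the constraint that weight decay imposes.

1. We prove that one hidden layer suffices to overfit any audit set benignly (Theorem 1). The points may be clustered, lie off the data distribution, and come with gradients. The required norm is optimal up to logarithms. For standard Gaussian data in dimension $d\le s$, with $d$ at least logarithmic in $s$, it is about $\sqrt{s/d}$.
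2. We determine the guarantees of random audits, of audits that select among real users, and of the best audit overall (Theorem 3 and Table I). The optimal audit is explicit and nonadaptive, and it trains no model.
3. We show that a large gain over random sampling occurs *only* under benign overfitting (Corollary 1), which reverses the relation proposed in [2]. For binary decisions we locate the budget below which evasion costs almost no accuracy (Corollary 2).

**Table I.** Parity range left to the platform after $s$ queries, up to logarithmic factors.

| Spectrum | Random audit, or best choice among real users | Best audit |
|---|---|---|
| General (Section II-C) | $R\min\{1,\sqrt{\operatorname{tr}\Sigma/s}\}$ | $R\sqrt{(\lambda_1+\dots+\lambda_s)/s}$ |
| $\lambda_j=1$ | $R\min\{1,\sqrt{d/s}\}$ | the same |
| $\lambda_j=j^{-\alpha}$, $0<\alpha<1$, $s\le d$ | $R\min\{1,\sqrt{d^{1-\alpha}/s}\}$ | $R\,s^{-\alpha/2}$ |
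| $\lambda_j=j^{-\alpha}$, $\alpha>1$ | $R/\sqrt s$ | the same |

## II. Auditing networks of unbounded width

### A. Notations

A user is a pair $(X,X_A)$. The features $X\in\mathbb R^d$ have law $P$, and the sensitive attribute $X_A\in\{0,1\}$ has mean $q\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_P^2=\mathbb E|f(X)|^2$. The audited measure is the parity gap
$$\mu(f)=\mathbb E[f(X)\mid X_A=1]-\mathbb E[f(X)\mid X_A=0]=\mathbb E[\rho f(X)],\qquad \rho=\frac{X_A}{q}-\frac{1-X_A}{1-q}.$$
For binary $f$ this is demographic parity. We first let the auditor observe real-valued scores, and we return to binary decisions in Section IV-B.

Let $\sigma(t)=\max(t,0)$ and $\tilde x=(x,1)$. A network of depth $L\ge2$ is a function $f(x)=W_L\sigma(\cdots\sigma(W_1\tilde x))$, with arbitrary finite widths. Its norm $\|f\|_{[L]}$ is the infimum of $\prod_l\|W_l\|_F$ over its representations. Equivalently, $L\|f\|_{[L]}^{2/L}$ is the least weight decay penalty $\sum_l\|W_l\|_F^2$ needed to represent $f$. We abbreviate $\|f\|=\|f\|_{[2]}$. The declared class is
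$$\mathcal H=\{f:\|f\|_{[L]}\le R\}.$$

### B. The manipulation-proof framework

As in [1], [2], the version space and its diameter are
$$\mathcal H(f,S)=\{f'\in\mathcal H: f'=f\text{ on }S\},\qquad \operatorname{diam}_\mu V=\sup_{f',f''\in V}|\mu(f')-\mu(f'')|.$$
Let $\Pi_m$ be the projection on the first $m$ principal components of $X$. Our upper bounds all come from the following strategy.

> **Algorithm 1** (budget $s$, rank $m$)
> 1. Draw $s$ independent users, with features $X_i$ and weights $\rho_i$.
> 2. Query $f$ on $S=\{\Pi_mX_1,\dots,\Pi_mX_s\}$.
> 3. Report $\hat\mu=\frac1s\sum_i\rho_if(\Pi_mX_i)$.

We call it the *random audit* when $m=d$, and the *projected audit* when $m=\min(s,d)$.

### C. Assumptions on the population

We work in the principal axes and normalize the covariance to $\Sigma=\operatorname{diag}(\lambda_j)$ with $1=\lambda_1\ge\dots\ge\lambda_d>0$. Put $\lambda_j=0$ for $j>d$, and $t_k=\lambda_1+\dots+\lambda_k$. The upper bounds need only that $X$ is centered. The lower bounds use three assumptions.

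**(A1) Light tails.** $X=\Sigma^{1/2}Z$, where $Z$ is centered with identity covariance. Either $Z$ has independent $K$-subgaussian coordinates, or $Z$ is the image of a standard Gaussian vector under a $K$-Lipschitz map.

**(A2) The class can be unfair.** Some two-layer network $g_0$ has $\|g_0\|\le1$ and $\mu(g_0)\ge\gamma>0$.

**(A3) High dimension.** $\lambda_{k_0}\ge k_0^{-\alpha}$ for $k_0=\lceil C_0\log s\rceil$, where $\alpha\ge0$ and $C_0$ is the constant of Theorem 1.

The first case of (A1) is the data model of [3]. The second allows dependent features. Assumption (A2) plays the role of the hypothesis in [2] that the class can predict the sensitive attribute. The dependence between $X_A$ and $X$ is otherwise arbitrary. Assumption (A3) concerns a single eigenvalue, and it holds for every power law once $d\ge k_0$.

The letters $c,C$ denote positive constants that depend only on $K,\alpha,\gamma,q,L$ and may change between occurrences. They never depend on $d$, $s$ or $R$.

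## III. How much can be hidden from an audit?

Suppose the platform served $f$ and would rather deploy $f+g$. It looks for a network $p$ that vanishes on $S$ and is close to $g$ on the population, and then deploys $f+p$. Such a $p$ overfits benignly: it interpolates wrong values on $S$ and still approximates $g$. The question is how large its norm must be.

### A. Arbitrary audit sets

**Theorem 1 (Every audit set can be overfitted benignly).** *Assume (A1). There is $C_0=C_0(K)$ such that the following holds whenever $s\ge C_0$, $1/s\le\eta\le1$ and $C_0\log s\le k\le d$. For every $S\subset\mathbb R^d$ with $|S|\le s$ and every two-layer network $g$, there is a two-layer network $p$ that vanishes on a neighborhood of $S$ and satisfies*
$$\|p-g\|_P\le\eta\|g\|,\qquad \|p\|\le \frac{C\log^5 s}{\eta^{2}\sqrt{\lambda_k}}\Big(1+\sqrt{s/k}\Big)\|g\|. \tag{1}$$
*If (A3) holds and $s\ge C$, one can take*
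$$\|p\|\le\eta^{-2}\,\log^C\! s\;\sqrt{s/t_s}\;\|g\|. \tag{2}$$

*Proof sketch.* If no such $p$ exists, duality gives a quadrature rule on $S$ that is very accurate on every neuron. It may use signed weights and gradients. The first $k$ principal directions carry $e^{\Omega(k)}$ nearly orthogonal waves $\varphi_j$. After smoothing $g$, each product $g\varphi_j\overline{\varphi_l}$ is a smooth function of three linear forms, so it is an average of neurons of small total weight. Applying the rule to all these products yields a matrix that is entrywise close to a multiple of the identity. The rule has only $s$ nodes, so the matrix has rank at most $2s$. This contradicts a theorem of Alon [4]. Appendix B gives the full proof.

Taking $g=1$ gives a statement about numerical integration. No rule with $s$ nodes and arbitrary real weights integrates the unit ball of two-layer networks with error below $\sqrt{t_s/s}/\log^Cs$. For the standard Gaussian measure and $C_0\log s\le d\le s$, the Monte Carlo rate $\sqrt{d/s}$ is thus optimal up to logarithms, including its dependence on $d$.

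The hidden layer is essential. An affine model is audited perfectly by two queries, one at the mean of each group.

### B. Audit sets made of real users

Real users can be cheaper to hide, because their many low-variance coordinates identify them.

**Theorem 2 (Selecting users).** *Assume (A1) and (A3). Let $N\ge s\ge C$ and $1/s\le\eta\le1$. Fix a two-layer network $g$ and draw $N$ independent users. With probability at least $1-2/N$, for every set $S$ of at most $s$ of these users, some two-layer network $p$ vanishes on $S$ and satisfies*
$$\|p-g\|_P\le\eta\|g\|,\qquad\|p\|\le\eta^{-3}\,\log^C\!N\,\Big(1+\sqrt{s/\operatorname{tr}\Sigma}\Big)\|g\|.$$

*Proof sketch.* If $\operatorname{tr}\Sigma$ is not much larger than $t_s$, Theorem 1 applies. Otherwise, any $s$ of the users are nearly orthogonal in the coordinates beyond the $s$-th. A linear function of those coordinates then interpolates $g$ on $S$ while staying small on the population, as in [3]. We subtract it from $g$. Appendix C gives the full proof.

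### C. The optimal audit

Define
$$\delta_{\rm aim}=R\sqrt{t_s/s},\qquad\delta_{\rm rand}=R\min\big\{1,\sqrt{\operatorname{tr}\Sigma/s}\big\}.$$

**Theorem 3 (What aiming is worth).** *Assume (A1)–(A3) and $s\ge C$.*

1. *For every $S\subset\mathbb R^d$ with $|S|\le s$ and every $f$ with $\|f\|_{[L]}\le R/2$,*
$$\operatorname{diam}_\mu\mathcal H(f,S)\ge\delta_{\rm aim}/\log^Cs.$$
*This remains true if the new model must also reproduce all derivatives of $f$ at the points of $S$.*
2. *The projected audit satisfies $\mathbb E\sup_{f\in\mathcal H}\operatorname{diam}_\mu\mathcal H(f,S)\le C\delta_{\rm aim}$.*
3. *The random audit satisfies $\mathbb E\sup_{f\in\mathcal H}\operatorname{diam}_\mu\mathcal H(f,S)\le C\delta_{\rm rand}$.*
4. *Draw $N\ge s$ independent users. With probability at least $1-2/N$, for every set $S$ of at most $s$ of them and every $f$ with $\|f\|_{[L]}\le R/2$,*
$$\operatorname{diam}_\mu\mathcal H(f,S)\ge\delta_{\rm rand}/\log^CN.$$

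*Proof sketch.* For the lower bounds, hide $g_0$ using Theorem 1 or 2, and scale the result to fill the unused norm. For the upper bounds, projecting changes any $f\in\mathcal H$ by at most $R\sqrt{\lambda_{s+1}}$ in $\|\cdot\|_P$. The projected inputs have total variance $t_s$, so a Rademacher bound [5] applies with $t_s$ in place of $\operatorname{tr}\Sigma$. Appendix D gives the full proof.

Part 1 holds for every $S$, so it covers adaptive auditors and even auditors who know $f$. Part 4 with $N=s$ shows that part 3 is tight. **Up to logarithms, choosing which users to query gains nothing, and the whole benefit of aiming is obtained by projecting them.**

## IV. Manipulability, capacity and benign overfitting

### A. When does aiming help?

Up to constants, $\delta_{\rm rand}$ is the Rademacher bound of [5] for $\mathcal H$, capped at $R$. This is the kind of relation that [2] observed for random audits. It does not describe the best audit, which improves on it by the factor
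$$\delta_{\rm rand}/\delta_{\rm aim}=\sqrt{\min(s,\operatorname{tr}\Sigma)/t_s}.$$
This factor equals $1$ when $s\ge d$, but in general it is unbounded. For $\lambda_j=j^{-\alpha}$ with $0<\alpha<1$, the projected audit certifies a diameter $\varepsilon$ with $O((R/\varepsilon)^{2/\alpha})$ queries in every dimension. Random sampling needs about $d^{1-\alpha}(R/\varepsilon)^2$.

To interpret the factor, recall the effective ranks of Bartlett, Long, Lugosi and Tsigler [3]:
$$r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2},\qquad k^*=\min\{k\ge0:r_k\ge bs\},$$
where $b\ge1$ is a constant. In their theory, interpolating $s$ noisy labels by a linear model is harmless exactly when $k^*/s+s/R_{k^*}$ is small.

**Corollary 1 (Aiming helps only under benign overfitting).** *Let $\Gamma=(\delta_{\rm rand}/\delta_{\rm aim})^2$. If $\Gamma>2b$, then*
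$$\frac{k^*}{s}+\frac{s}{R_{k^*}}\le\frac{2b+8}{\Gamma}.$$

The proof is in Appendix E. A network thus has two ways of memorizing an audit. The linear way uses low-variance directions, and the auditor can disable it by projecting. The nonlinear way is that of Theorem 1, and no choice of queries disables it.

### B. Binary decisions and the cost of exhaustion

Rescaling a network does not change its decisions, so a norm bound constrains a classifier only together with a margin. Fix $\eta\in(0,1/2)$ and let
$$\mathcal H^{\rm bin}=\big\{\mathbf 1[f>0]:\ f\in\mathcal H,\ \mathbb P(|f(X)|<1)\le\eta\big\}.$$
The auditor now sees only decisions, as in [1], [2].

**Corollary 2 (Critical budgets).** *Assume (A1) and (A3).*

1. *The projected audit satisfies $\mathbb E\sup_{h\in\mathcal H^{\rm bin}}\operatorname{diam}_\mu\mathcal H^{\rm bin}(h,S)\le C(\eta+\delta_{\rm aim})$. The random audit satisfies the same bound with $\delta_{\rm rand}$.*
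2. *Let $f,g$ be two-layer networks of norm at most $R_0\ge1$, with $\mathbb P(|f(X)|<1)\le\eta$ and $\mathbb P(|g(X)|<2)\le\eta/2$. There is $C'$, depending also on $\eta$ and $R_0$, such that the following holds for $s\ge C'$. If $\delta_{\rm aim}\ge\log^{C'}s$, then for every $S$ with $|S|\le s$, the version space of $\mathbf 1[f>0]$ contains a classifier $h'$ with*
$$\mathbb P\big(h'(X)\ne\mathbf 1[g(X)>0]\big)\le\eta.$$
*If $\delta_{\rm rand}\ge\log^{C'}N$, the same holds with probability at least $1-2/N$ for all sets $S$ of at most $s$ among $N\ge s$ independent users.*

The proof is in Appendix E. Up to logarithms, the critical budget is given by $s/t_s=R^2$ for the best audit and by $s=R^2\operatorname{tr}\Sigma$ for the random audit.

Below that budget, the platform can show one classifier and deploy essentially any other of small norm. It loses at most $\eta$ in accuracy relative to the classifier it prefers, in line with the low *cost of exhaustion* measured in [2]. If $g$ predicts the sensitive attribute, using $g$ and $-g$ gives a diameter close to the maximal value $2$.

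## V. Related work

*a) Manipulation-proof auditing.* The framework and the first algorithms are due to [1], and our question comes from [2]. Verma et al. [6] bound unavoidable manipulation in terms of the budget, the group imbalance and the fairness tolerance. Ajarra and Basu [7] study audits under model updates. Hartmann et al. [8] use version spaces defined by scores to audit language models. Other work changes the protocol, by giving the auditor a prior [9] or by hiding the audit set [10]. To our knowledge, matching bounds on random and optimal audits were not known for norm-bounded networks.

*b) Benign overfitting and memorization.* The linear step in Theorem 2 is the mechanism of [3], made uniform over subsets of a pool. The closest precedent for Theorem 1 is by Bubeck, Eldan, Lee and Mikulincer [11]. They fit arbitrary labels approximately, on polynomially many well-dispersed points, with a total weight that is about $\sqrt{s/d}$ in our scaling. Theorem 1 concerns labels produced by a network. In exchange it allows arbitrary points, fits them exactly, and controls the error on the population.

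*c) Random and optimal information.* The duality between version spaces and quadrature rules is classical [12]. Hinrichs et al. [13] showed that a heavy spectral tail makes random linear measurements of an ellipsoid much worse than optimal ones. Theorem 3 exhibits a related effect for point queries to networks. Products of functions were used for quadrature lower bounds in Hilbert spaces in [14]. Lower bounds for ridge functions in fixed dimension go back to [15], [16].

*d) Techniques.* Our use of Alon's rank bound is modeled on its application to small-bias sample spaces [4], where the test functions are characters. The representation of smooth functions by neurons through the Radon transform is known [17]. The upper bounds rest on Golowich, Rakhlin and Shamir [5].

## VI. Conclusion and discussions

For norm-bounded ReLU networks, manipulability is determined by the norm bound and the spectrum of the data. The pessimistic conclusion of [2] is correct for auditors who are restricted to real users, and for budgets above the dimension. With synthetic queries it can fail by an unbounded factor, and this happens only where interpolating noise is benign. Since the projected audit is nearly optimal, the surrogate training required by active auditing can gain at most logarithmic factors here. The same is true of gradient access.

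The results have limits. The logarithmic factors are not optimized. Assumption (A3) excludes data dominated by a few directions, where faster rates can hold. The lower bounds require the served model to leave part of the declared norm unused. Theorem 1 shows that a manipulation exists but gives no efficient way to find it. Tree ensembles, the main models in the experiments of [2], are not covered.

## References

[1] T. Yan and C. Zhang, "Active fairness auditing," ICML, 2022.

[2] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo and F. Taïani, "Under manipulations, are some AI models harder to audit?" arXiv:2402.09043, 2024.

[3] P. Bartlett, P. Long, G. Lugosi and A. Tsigler, "Benign overfitting in linear regression," *PNAS*, 2020.

[4] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, 2009.

[5] N. Golowich, A. Rakhlin and O. Shamir, "Size-independent sample complexity of neural networks," COLT, 2018.

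[6] R. Verma, M. Padala and S. Gujar, "Fairness auditing: lower bounds on company manipulation," arXiv:2608.00568, 2026.

[7] A. Ajarra and D. Basu, "Auditing fairness under model updates: fundamental complexity and property-preserving updates," arXiv:2601.05909, 2026.

[8] D. Hartmann et al., "Audit me if you can: query-efficient active fairness auditing of black-box LLMs," arXiv:2601.03087, 2026.

[9] J. Garcia Bourrée et al., "Robust ML auditing using prior knowledge," arXiv:2505.04796, 2025.

[10] A. Godinot, S. Azogagh, J. Ferry and S. Gambs, "Manipulation-proof oblivious audits against deceptive model providers," arXiv:2608.04365, 2026.

[11] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, "Network size and weights size for memorization with two-layers neural networks," arXiv:2006.02855, 2020.

[12] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems*, vol. I, EMS, 2008.

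[13] A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, "Random sections of ellipsoids and the power of random information," *Trans. AMS*, 2021.

[14] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral, "Lower bounds for the error of quadrature formulas for Hilbert spaces," *J. Complexity*, 2021.

[15] J. Beck, "Sums of distances between points on a sphere," *Mathematika*, 1984.

[16] J. Bourgain, J. Lindenstrauss and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, 1989.

[17] G. Ongie, R. Willett, D. Soudry and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: the multivariate case," ICLR, 2020.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix A. Tools

A *neuron* is a function $\sigma(w\cdot\tilde x)$. It is a *unit* neuron if $|w|=1$.

**Lemma 1 (Network norms).**

(a) *$\|g\|=\inf\sum_j|c_j||w_j|$ over all representations $g=\sum_jc_j\sigma(w_j\cdot\tilde x)$.*

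(b) *$\|f\|_P\le\|f\|_{[L]}$ and $\|f-f\circ\Pi_m\|_P\le\sqrt{\lambda_{m+1}}\,\|f\|_{[L]}$.*

(c) *$\|f+f'\|_{[L]}^{2/L}\le\|f\|_{[L]}^{2/L}+\|f'\|_{[L]}^{2/L}$.*

(d) *Both $f$ and $|f|$ have depth-$(L+1)$ norm at most $2\|f\|_{[L]}$.*

*Proof.* For (a), rescale each neuron and use Cauchy–Schwarz. For (b), the layers after the first form a $\prod_{l\ge2}\|W_l\|_F$-Lipschitz map that vanishes at $0$. The second moment matrices of $(X,1)$ and $(X-\Pi_mX,0)$ have operator norms $1$ and $\lambda_{m+1}$. For (c), rescale each network so that its layers have equal norms, and place the two side by side. For (d), use $\sigma(f)\mp\sigma(-f)$. ∎

**Lemma 2 (Concentration).** *Assume (A1). For $|v|\le1$ we have $\mathbb P(|v\cdot Z|>t)\le2e^{-ct^2}$. Moreover, let $Y=\sum_ib_iZ^{(i)}$, where the $Z^{(i)}$ are independent copies of $Z$ and $\sum_ib_i^2=1$. For every nonzero diagonal $B\succeq0$,*
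$$\mathbb P\big(|Y^\top BY-\operatorname{tr}B|>\tfrac14\operatorname{tr}B\big)\le2\exp(-c\operatorname{tr}B/\|B\|_{\rm op}).$$
*Here $c\le1$ depends only on $K$.*

*Proof.* We use standard inequalities from [18]. In the independent case, $v\cdot Z$ and the coordinates of $Y$ are $O(K)$-subgaussian. The second claim is then Bernstein's inequality, since $\operatorname{tr}B^2\le\|B\|_{\rm op}\operatorname{tr}B$.

In the Lipschitz case, the first claim is Gaussian concentration. By Cauchy–Schwarz, $Y$ is again a $K$-Lipschitz image of a standard Gaussian vector. So $|B^{1/2}Y|$ is a $K\|B\|_{\rm op}^{1/2}$-Lipschitz function of that vector, with second moment $\operatorname{tr}B$ and variance at most $K^2\|B\|_{\rm op}$. If $\operatorname{tr}B\ge C\|B\|_{\rm op}$, Gaussian concentration places it within a factor $1\pm\frac1{10}$ of $\sqrt{\operatorname{tr}B}$ with the stated probability. Otherwise the claim is trivial for small $c$. ∎

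**Lemma 3 (Nearly orthogonal waves).** *Assume (A1). There is $c_1=c_1(K)>0$ such that the following holds if $C\le k\le d$ and $1\le\omega^2\le k$. There are $n\ge e^{c_1k}$ linear forms $y_j(x)=w_j\cdot x$ with $|w_j|\le2/\sqrt{\lambda_k}$, $\mathbb P(|y_j(X)|>t)\le2e^{-ct^2}$, and*
$$\big|\mathbb E\,e^{\mathrm i\omega(y_j(X)-y_l(X))}\big|\le e^{-c_1\omega^2}\qquad(j\ne l).$$

*Proof.* Let $c$ be the constant of Lemma 2 and $n=\lceil e^{ck/8}\rceil$. Draw independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,\Pi_k/k)$ and set $w_j=\Sigma^{-1/2}\xi_j$, so that $y_j(X)=\xi_j\cdot Z$. Put $\Phi(\xi)=\mathbb E_Ze^{\mathrm i\omega\xi\cdot Z}$ and $m=\lceil k/\omega^2\rceil$. Then $k\le m\omega^2\le2k$.

Let $Y=(2m)^{-1/2}\sum_{i\le m}(Z^{(i)}-Z^{(m+i)})$. We have $|\Phi(\xi)|^{2m}=\mathbb E_Ye^{\mathrm i\omega\sqrt{2m}\,\xi\cdot Y}$. Averaging over $\xi=\xi_j-\xi_l$ and applying Lemma 2 with $B=\Pi_k$ gives
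$$\mathbb E|\Phi(\xi_j-\xi_l)|^{2m}=\mathbb E\,e^{-2m\omega^2|\Pi_kY|^2/k}\le e^{-3k/2}+2e^{-ck}\le3e^{-ck}.$$
By Markov's inequality, $|\Phi(\xi_j-\xi_l)|>e^{-c\omega^2/8}$ with probability at most $3e^{-ck/2}$. Also $\mathbb P(|\xi_j|>2)\le e^{-k/2}$. For large $k$, a union bound shows that with positive probability none of these events occurs. Take $c_1=c/8$. The tail bound follows from $|\xi_j|\le2$ and Lemma 2. ∎

**Lemma 4 (Functions of three variables).** *Let $F:\mathbb R^3\to\mathbb C$ be smooth and supported in $[-2T,2T]^3$. Then*
$$F(z)=\int_{\mathbb S^2}\int_{-4T}^{4T}\sigma(\theta\cdot z-b)\,\nu(\theta,b)\,db\,d\theta\qquad\text{for all }z\in\mathbb R^3,$$
*where $\iint|\nu|$ is at most an absolute constant times the largest $L^1$ norm of a fourth partial derivative of $F$.*

*Proof.* Let $\mathcal RF(\theta,b)$ be the integral of $F$ over the plane $\theta\cdot z=b$. It vanishes for $|b|\ge4T$. The Radon inversion formula in $\mathbb R^3$ is
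$$F(z)=-\frac1{8\pi^2}\int_{\mathbb S^2}(\partial_b^2\mathcal RF)(\theta,\theta\cdot z)\,d\theta.$$
Every smooth compactly supported $h$ satisfies $h(t)=\int h''(b)\sigma(t-b)\,db$. So we may take $\nu=-\partial_b^4\mathcal RF/(8\pi^2)$. Finally, $\int|\partial_b^4\mathcal RF(\theta,b)|\,db\le\|(\theta\cdot\nabla)^4F\|_{L^1}$. ∎

**Lemma 5 (Alon [4]).** *There is an absolute constant $c>0$ with the following property. A real $n\times n$ matrix with unit diagonal and off-diagonal entries at most $\zeta$ in absolute value, where $n^{-1/2}\le\zeta\le1/4$, has rank at least $c\log n/(\zeta^2\log(1/\zeta))$.*

## Appendix B. Proof of Theorem 1

In Steps 1–6 all constants depend only on $K$.

**Step 1: Reduce to one neuron.** Write $S=\{x_i\}$. Call a neuron *regular* if $w\cdot\tilde x_i\ne0$ for all $i$. Regular unit vectors $w$ are dense in the sphere, and moving $w$ by $\eta$ moves the neuron by at most $\eta$ in $\|\cdot\|_P$. By Lemma 1(a), $g$ is a combination of unit neurons whose coefficients have absolute sum at most $2\|g\|$.

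It therefore suffices to treat a regular unit neuron $g(x)=\sigma(v\cdot x+b_0)$, for $\eta\in[1/(14s),1]$, and to achieve $\|p-g\|_P\le6\eta$. Applying this with $\eta/14$ to each perturbed neuron and summing gives (1).

**Step 2: Pass to a quadrature rule.** Let $\mathcal N$ be the span of the regular neurons. Let $\|u\|_*\ge\|u\|$ be the infimum of Lemma 1(a) restricted to regular representations. Every $u\in\mathcal N$ is affine near each $x_i$. Hence the members of
$$\mathcal N_0=\{u\in\mathcal N: u(x_i)=0\text{ and }\nabla u(x_i)=0\text{ for all }i\}$$
vanish on a neighborhood of $S$. For a number $M\ge1$ to be fixed in Step 6, set
$$[u]=\frac{\|u\|_*}{M}+\frac{\|u\|_P}{\eta},\qquad D=\inf_{p\in\mathcal N_0}[g-p].$$
If $D<6$, some $p\in\mathcal N_0$ has $\|p-g\|_P\le6\eta$ and $\|p\|\le1+6M$. Suppose for contradiction that $D\ge6$.

By Hahn–Banach, there is a linear functional $\Lambda$ on $\mathcal N$ that vanishes on $\mathcal N_0$, with $\Lambda(g)=D$ and $|\Lambda(u)|\le[u]$. Since $\mathcal N_0$ is the common kernel of finitely many functionals, there are $\tau_i\in\mathbb R$ and $\beta_i\in\mathbb R^d$ with
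$$\Lambda(u)=\sum_i\big(\tau_iu(x_i)+\beta_i\cdot\nabla u(x_i)\big). \tag{3}$$
Now extend $\Lambda$ from the diagonal of $\mathcal N\times L^2(P)$ to the whole product, keeping it dominated by $\|u\|_*/M+\|u'\|_P/\eta$. On the second factor, the extension is integration against a real function $a$ with $\|a\|_P\le1/\eta$. Therefore
$$\Delta(u):=\Lambda(u)-\mathbb E[au]\quad\text{satisfies}\quad|\Delta(u)|\le\|u\|_*/M\qquad(u\in\mathcal N). \tag{4}$$
Here and below, $\mathbb E[au]$ stands for $\mathbb E[a(X)u(X)]$. We use the same formulas to define $\Lambda$ and $\Delta$ on bounded smooth complex functions.

**Step 3: Build test functions.** Put $T=\omega=C_1\sqrt{\log s}$. We choose $C_1$ large first and $C_0$ large afterwards, so that $\omega^2\le k$. Take the forms $y_j$ of Lemma 3. For large $C_1$,
$$\mathbb P(|y_j(X)|>T)\le\tfrac12s^{-6},\qquad e^{-c_1\omega^2}\le\tfrac12s^{-6}. \tag{5}$$
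Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $\sigma_\eta$ be the convolution of $\sigma$ with a standard mollifier supported in $[-\eta,\eta]$. Define
$$\psi(t)=\chi(t/T)\,\sigma_\eta(t+b_0),\qquad \varphi(t)=\chi(t/T)\,e^{\mathrm i\omega t},$$
$$G(x)=\psi(v\cdot x),\qquad\varphi_j(x)=\varphi(y_j(x)),\qquad e_j(x)=e^{\mathrm i\omega y_j(x)}.$$
We have $|G-g|\le\eta+|g|\,\mathbf 1[|v\cdot x|>T]$. Lemma 2 then gives $\|G-g\|_P\le2\eta$ for large $C_1$. By (4),
$$\mathbb E[aG]=\Lambda(g)-\Delta(g)-\mathbb E[a(g-G)]\ge6-1-2=3. \tag{6}$$
Also $|G|\le4T$, so $\|aG\|_P\le4T/\eta\le s^2$ for large $C_0$. With (5) and Cauchy–Schwarz,
$$\big|\mathbb E[aG\varphi_j\overline{\varphi_l}]-\mathbb E[aGe_j\overline{e_l}]\big|\le1/s\qquad\text{for all }j,l. \tag{7}$$

**Step 4: Show that the rule is accurate on products.** We have $G\varphi_j\overline{\varphi_l}=F\circ U$, where
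$$F(z)=\psi(z_1)\varphi(z_2)\overline{\varphi(z_3)},\qquad Ux=(v\cdot x,\,y_j(x),\,y_l(x)).$$
The map $U$ has operator norm at most $3/\sqrt{\lambda_k}$. For $0\le r\le4$ we have $\|\psi^{(r)}\|_{L^1}\le CT^2\eta^{-2}$ and $\|\varphi^{(r)}\|_{L^1}\le CT\omega^r$. Lemma 4 thus writes $F\circ U$ as an integral of the neurons $\sigma(\theta\cdot Ux-b)$, with $\iint|\nu|\le C\eta^{-2}\log^4s$.

Each of these neurons has a weight vector of length at most $3/\sqrt{\lambda_k}+4T$. For each $\theta$, all but finitely many $b$ give a regular neuron. The neurons are uniformly Lipschitz, so dominated convergence and Fubini's theorem let us apply $\Delta$ under the integral. By (4),
$$|\Delta(G\varphi_j\overline{\varphi_l})|\le B/M,\qquad B=C\eta^{-2}\lambda_k^{-1/2}\log^{9/2}s. \tag{8}$$

**Step 5: Discard correlated pairs.** Call a pair $j\ne l$ *bad* if $|\mathbb E[aGe_j\overline{e_l}]|>1/s$. This relation is symmetric because $aG$ is real. Suppose that $j$ has $m\ge1$ bad partners $l$. With suitable numbers $\epsilon_l$ of modulus $1$, Cauchy–Schwarz and (5) give
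$$\frac ms<\Big|\mathbb E\Big[aGe_j\sum_l\epsilon_l\overline{e_l}\Big]\Big|\le s^2\Big(m+\tfrac12m^2s^{-6}\Big)^{1/2}.$$
Squaring yields $m<2s^6$. A greedy choice now gives a set $J$ of indices without bad pairs such that
$$|J|\ge\frac{e^{c_1k}}{2s^6+1}\ge e^{c_1k/2}\ge s^2,$$
where we used $k\ge C_0\log s$.

**Step 6: Compare ranks.** Consider the matrix $Q_{jl}=\Lambda(G\varphi_j\overline{\varphi_l})$ for $j,l\in J$. By (3) and the product rule,
$$Q_{jl}=\sum_i\Big[\big(\tau_iG\varphi_j+\beta_i\cdot\nabla(G\varphi_j)\big)\,\overline{\varphi_l}+G\varphi_j\,\big(\beta_i\cdot\nabla\overline{\varphi_l}\big)\Big](x_i).$$
This is a sum of at most $2s$ matrices of rank one. Hence $\operatorname{Re}Q$ has rank at most $4s$.

For a small constant $c_2$, choose
$$\zeta=\min\Big\{\tfrac14,\ c_2\sqrt{k/(s\log s)}\Big\},\qquad M=2B/\zeta.$$
For large $C_0$ we have $\zeta\ge4/s\ge|J|^{-1/2}$. By (7), (8) and Step 5, the off-diagonal entries of $Q$ have modulus at most $2/s+B/M\le\zeta$. By (6), (7) and (8), the diagonal entries have real part at least $3-\zeta\ge1$. Divide each row of $\operatorname{Re}Q$ by its diagonal entry and apply Lemma 5:
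$$4s\ge\frac{c\,c_1k/2}{\zeta^2\log s}\ge\frac{c\,c_1}{2c_2^2}\,s.$$
This is false for small $c_2$. So $D<6$. Since $M\le CB\big(1+\sqrt{s\log s/k}\big)$, we obtain (1).

**Step 7: Choose $k$.** Let $k\le s$ maximize $k\lambda_k$. Summing $\lambda_j\le k\lambda_k/j$ gives $t_s\le k\lambda_k(1+\log s)$. If $k<k_0$, then $k\lambda_k\le k_0$, so (A3) gives $k_0\lambda_{k_0}\ge k_0^{-\alpha}k\lambda_k$. In that case we replace $k$ by $k_0$.

Either way, $k_0\le k\le\min(s,d)$ and $k\lambda_k\ge t_s/\log^Cs$. Since $\lambda_k^{-1/2}(1+\sqrt{s/k})\le2\sqrt{s/(k\lambda_k)}$, (1) implies (2). ∎

## Appendix C. Proof of Theorem 2

Let $C_2$ be a large constant. If $\operatorname{tr}\Sigma\le C_2\eta^{-2}t_s\log N$, the claim follows from (2). Assume the opposite, and put $\tau=\operatorname{tr}\Sigma-t_s$. Then $\tau\ge\operatorname{tr}\Sigma/2$. Since $\lambda_{s+1}\le t_s/s$,
$$\tau/\lambda_{s+1}\ge\tfrac12C_2\,\eta^{-2}s\log N. \tag{9}$$

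**Step 1: Control all Gram matrices.** Let $V_i=X_i-\Pi_sX_i$. For a set $I$ of $s$ indices, let $\Gamma_I$ be the Gram matrix of $(V_i)_{i\in I}$. For a unit vector $b\in\mathbb R^I$ we have $b^\top\Gamma_Ib=Y^\top BY$, with $Y$ as in Lemma 2 and $B=\Sigma-\Pi_s\Sigma$.

Take a union bound over at most $N^s$ sets $I$, and over a $\frac14$-net of the unit sphere with at most $9^s$ points. By (9), with probability at least $1-1/N$, we have $|b^\top\Gamma_Ib-\tau|\le\tau/4$ for every $I$ and every $b$ in the net. The operator norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on such a net [18]. Hence $\Gamma_I\succeq\frac\tau2\,\mathrm{Id}$ for every $I$.

By Lemmas 1(a) and 2, $g(X)$ has subgaussian norm at most $C\|g\|$. So $\max_{i\le N}|g(X_i)|\le C\|g\|\sqrt{\log N}$ with probability at least $1-1/N$.

**Step 2: Interpolate.** Suppose both events hold. Given $S$, enlarge its index set to a set $I$ of size $s$. Let $\beta$ be the vector in the span of $(V_i)_{i\in I}$ with $\beta\cdot V_i=g(X_i)$ for all $i\in I$. Then $\beta\cdot X_i=g(X_i)$ for $i\in I$, and
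$$|\beta|^2\le\frac2\tau\sum_{i\in I}g(X_i)^2\le\frac{Cs\log N}{\tau}\|g\|^2.$$
The network $p(x)=g(x)-\beta\cdot x$ vanishes on $S$ and has $\|p\|\le\|g\|+2|\beta|$. By (9) with large $C_2$,
$$\|p-g\|_P^2\le\lambda_{s+1}|\beta|^2\le\eta^2\|g\|^2.\qquad∎$$

## Appendix D. Proof of Theorem 3

**Step 1: Lower bounds.** By Cauchy–Schwarz, $|\mu(u)|\le\|u\|_P/\sqrt{q(1-q)}$. Apply Theorem 1 (for part 1) or Theorem 2 (for part 4) to $g_0$, with $\eta=\frac\gamma2\sqrt{q(1-q)}$. The resulting $p$ vanishes on $S$ and has $\mu(p)\ge\gamma/2$.

By Lemma 1(c) and (d), there is $c_L>0$ such that $f'=f+c_LR\,p/\|p\|$ belongs to $\mathcal H$ whenever $\|f\|_{[L]}\le R/2$. Thus $f'\in\mathcal H(f,S)$ and
$$\operatorname{diam}_\mu\mathcal H(f,S)\ge\mu(f')-\mu(f)\ge\frac{c_L\gamma R}{2\|p\|}.$$
The bounds on $\|p\|$ give parts 1 and 4. In part 1, $f'$ equals $f$ on a neighborhood of $S$, so all derivatives agree there.

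**Step 2: Uniform deviation.** Theorem 1 of [5] concerns depth-$L$ ReLU networks with $\|W_l\|_F\le M_l$. It bounds their empirical Rademacher complexity at inputs $z_1,\dots,z_s$ by
$$\frac{\sqrt{2L\log2}+1}{s}\,\prod_lM_l\,\Big(\sum_i|z_i|^2\Big)^{1/2}.$$
By homogeneity, we may give all layers of a network the same norm. We may also absorb $|\rho_i|$ into the input, taking $z_i=|\rho_i|\,(\Pi_mX_i,1)$, and absorb the sign of $\rho_i$ into the Rademacher variable. Since $\mathbb E|z_i|^2\le C(1+t_m)\le Ct_m$, symmetrization and Lemma 1(b) give
$$\mathbb E\sup_{f\in\mathcal H}\Big|\mathbb E[\rho f(X)]-\frac1s\sum_i\rho_if(\Pi_mX_i)\Big|\le CR\Big(\sqrt{\lambda_{m+1}}+\sqrt{t_m/s}\Big). \tag{10}$$
The same proof applies with $\rho$ replaced by $1$. Inequality (10) also bounds the error of the estimate $\hat\mu$ in Algorithm 1.

**Step 3: Upper bounds.** All models in a version space share the empirical average in (10). So every diameter is at most twice the supremum in (10). For $m=\min(s,d)$ we have $t_m=t_s$ and $\lambda_{m+1}\le t_s/s$, which gives part 2. For $m=d$ we get $CR\sqrt{\operatorname{tr}\Sigma/s}$. Lemma 1(b) also bounds every diameter by $CR$, which completes part 3. ∎

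## Appendix E. Proofs of the corollaries

**Corollary 1.** We have $\operatorname{tr}\Sigma\ge\Gamma t_s$ and $\Gamma>2$, so $\sum_{j>s}\lambda_j\ge\operatorname{tr}\Sigma/2$. For $k<s$, the inequality $\lambda_{k+1}\le t_s/(k+1)$ gives $r_k\ge\Gamma(k+1)/2$. Taking $k=\lfloor2bs/\Gamma\rfloor<s$ shows that $k^*\le2bs/\Gamma$.

By the definition of $k^*$, we have $\lambda_{k^*+1}\le\operatorname{tr}\Sigma/s$. Splitting the sum at $j=s$,
$$\sum_{j>k^*}\lambda_j^2\le\lambda_{k^*+1}t_s+\lambda_{s+1}\operatorname{tr}\Sigma\le\frac{2t_s\operatorname{tr}\Sigma}{s}.$$
Since $\sum_{j>k^*}\lambda_j\ge\operatorname{tr}\Sigma/2$, we get $s/R_{k^*}\le8t_s/\operatorname{tr}\Sigma\le8/\Gamma$. ∎

**Corollary 2, part 1.** Let $h=\mathbf 1[f>0]$ and $h'=\mathbf 1[f'>0]$ be members of $\mathcal H^{\rm bin}$ that agree on $S$. Put
$$u=\tfrac12\big(|f|+|f'|-|f+f'|\big)\ge0.$$
By Lemma 1(c) and (d), $\|u\|_{[L+1]}\le CR$. The function $u$ vanishes wherever $h=h'$, and in particular on $S$. It is at least $1$ wherever $h\ne h'$ and $|f|,|f'|\ge1$. Hence
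$$|\mu(h)-\mu(h')|\le C\,\mathbb P(h(X)\ne h'(X))\le C\big(2\eta+\mathbb E\,u(X)\big).$$
The empirical average of $u$ over $S$ is zero. So $\mathbb E\,u(X)$ is at most the supremum in (10), taken with $\rho=1$, depth $L+1$ and radius $CR$. It is also at most $CR$. We conclude as in Step 3 of Appendix D.

**Corollary 2, part 2.** Apply Theorem 1 to $g-f$ with accuracy $\sqrt{\eta/2}/(2R_0)$, and put $f'=f+p$. Then $f'=f$ on $S$ and $\|f'-g\|_P^2\le\eta/2$. Outside an event of probability at most $\eta$, we have $|g|\ge2$ and $|f'-g|\le1$. There $|f'|\ge1$, and $f'$ has the sign of $g$.

By Lemma 1(d) and (2),
$$\|f'\|_{[L]}\le2^{L-2}(R_0+\|p\|)\le \log^{C'}\!s\cdot R/\delta_{\rm aim}\le R$$
for a suitable $C'$. So $h'=\mathbf 1[f'>0]$ has the required properties. For sets of real users, use Theorem 2 and $1+\sqrt{s/\operatorname{tr}\Sigma}\le2R/\delta_{\rm rand}$ instead. ∎
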